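# The Sample Complexity of Stationary Coarse Correlated Equilibria with Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a stationary $\epsilon$-coarse correlated equilibrium (CCE) from a generative model of a discounted Markov game with $m$ players, $S$ states and $A$ actions per player. Non-stationary CCE can be learned from polynomially many samples, whereas Nash equilibria require $2^{\Omega(m)}$. For stationary CCE, existing methods sample all $A^m$ joint actions, and no superpolynomial lower bound was known. We show that the problem is quasi-polynomial. Fix the discount factor, and let $S$ be at least a fixed power of $\log(A)/\epsilon$. For bounded $A$, the sample complexity is $2^{\Theta(\min\{m,\ \log(S)/\epsilon^2\})}$, up to polynomial factors. For fixed $\epsilon$ and enough players, it lies between $S^{\Omega(\log^2A/\log\log A)}$ and $\mathrm{poly}(m)\,S^{O(\log^2A)}$. Thus, at any fixed accuracy, the exponential dependence on the number of players can be removed, but no algorithm is polynomial in $m$, $S$ and $A$ together.

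## 1 Introduction

Multi-agent reinforcement learning is usually formalized as the search for an equilibrium of an unknown Markov game. A basic obstacle is that $m$ players with $A$ actions each have $A^m$ joint actions, so estimating the whole model is out of reach. This is known as the *curse of multiagency*. For Nash equilibria it is unavoidable, even with one state (Babichenko, 2016; Rubinstein, 2016).

Coarse correlated equilibria (CCE) offer a way around the curse, since no-regret learners find them with polynomially many samples (Jin et al., 2021; Song et al., 2022; Li et al., 2022; Daskalakis et al., 2023). These methods work backward in time, so their policies depend on a clock. In a discounted game, the classical solution is a *stationary* policy, which depends on the current state alone (Fink, 1964). Such a policy must be an equilibrium for the continuation values that it generates itself.

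Computing a stationary CCE is PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023). This does not determine the statistical cost, because the hard games have two players and can be estimated in full from polynomially many samples. We therefore allow unlimited computation, give the learner a generative model, and ask:

*Can the curse of multiagency be broken for stationary coarse correlated equilibria?*

Our **first contribution** is an algorithm whose sample complexity is polynomial in $m$. For a fixed discount factor, it uses $\mathrm{poly}(m)\,S^{O(1/\epsilon^2)}$ samples when $A$ is bounded, and $\mathrm{poly}(m)\,S^{O(\log^2A)}$ samples when $\epsilon$ is fixed. The next state carries only $\log S$ nats of information about the joint action. The continuation values therefore act on the players as a reward perturbation of small total size, which random noise can imitate.

Our **second contribution** is a lower bound of $A^{\Omega(\min\{m,\ \log(S)/\epsilon^2\})}$. It matches the upper bound for bounded $A$, up to the constant in the exponent. It also rules out polynomial sample complexity at constant accuracy.

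Our **third contribution** is a second lower bound, which shows that the exponent $\log^2A$ is optimal up to a factor $\log\log A$.

## 2 Related Work

Model-based learning of discounted games was analyzed by Zhang et al. (2020) for two-player zero-sum games and by Subramanian et al. (2023) for general-sum games. Both return stationary policies, and both sample every joint action. V-learning and related methods (Jin et al., 2021; Song et al., 2022) avoid the joint action space but return history-dependent policies. Li et al. (2022) and Daskalakis et al. (2023) obtain Markov policies, which are non-stationary. To our knowledge, no earlier method learns stationary CCE of general games without a factor exponential in $m$.

The known obstructions to stationarity are computational (Daskalakis et al., 2023; Jin et al., 2023), and they persist with a single controller (Farina et al., 2026). Foster et al. (2023) prove an exponential query lower bound for *sparse* CCE, which are mixtures of few product policies drawn once at the start of play. That bound does not cover policies that correlate the players afresh at each state. Table 1 summarizes the comparison.

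| Solution concept | Upper bound | Lower bound |
|---|---|---|
| Non-stationary CCE | polynomial | polynomial |
| Nash equilibrium | $A^m$ | $2^{\Omega(m)}$ |
| Stationary CCE, earlier work | $A^m$ | polynomial |
| Stationary CCE, bounded $A$ (ours) | $2^{O(\min\{m,\log(S)/\epsilon^2\})}$ | $2^{\Omega(\min\{m,\log(S)/\epsilon^2\})}$ |
| Stationary CCE, fixed $\epsilon$, large $m$ (ours) | $S^{O(\log^2A)}$ | $S^{\Omega(\log^2A/\log\log A)}$ |

*Table 1: Sample complexity for a fixed discount factor, up to polynomial factors.*

Several of our ingredients are known. The principle that few players can noticeably influence a public outcome goes back to Fudenberg et al. (1998) and Al-Najjar and Smorodinsky (2000). Sugaya and Wolitzky use an information-theoretic form of it for repeated games. Sparsifying a CCE by sampling appears in Babichenko et al. (2014).

Our lower bounds reduce from the fixed-point problem of Hirsch et al. (1989) and Babichenko (2016). They use gates in the style of Daskalakis et al. (2023), the purification gate of Deligkas et al. (2022), and averaging over copies as in Daskalakis et al. (2009). Consistency checks and error-correcting codes inside games appear in Babichenko et al. (2016) and Rubinstein (2016). The new ingredients are the samplers of Lemma 4.4 and the constructions of Lemmas C.3–C.5, which control many players through few states.

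## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown, TV denotes total variation distance, and $c,C$ denote positive absolute constants.

### 3.1 Markov games

A game has $m$ players, $S\ge2$ states and $A\ge2$ actions per player. A joint action $a\in[A]^m$ at state $s$ gives player $i$ the reward $r_i(s,a)\in[0,1]$, and the next state has law $P(s,a)$. The discount factor is $\gamma$, and $H=1/(1-\gamma)$.

A stationary policy $\pi$ assigns to each state a distribution $\pi(s)$ over joint actions. We normalize values to $[0,1]$:
$$V_i^\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr_i(s_t,a_t)\ \Big|\ s_0=s\Big].$$
Let $V_i^{\dagger,\pi}$ be the optimal value of player $i$ when the others draw their actions from their joint marginal under $\pi(s)$.

**Definition 3.1.** A stationary policy $\pi$ is an *$\epsilon$-CCE* if $V_i^{\dagger,\pi}(s)\le V_i^\pi(s)+\epsilon$ for every player $i$ and every state $s$.

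### 3.2 Stage games and influence

Fix a state and omit it from the notation. For continuation values $V\in[0,1]^{m\times S}$, the *stage game* has payoffs
$$Q_i^V(a)=(1-\gamma)r_i(a)+\gamma P(a)\cdot V_i\in[0,1].$$
A distribution $\sigma$ is an $\eta$-CCE of $Q^V$ if $\mathbb E_{a\sim\sigma}[Q_i^V(b,a_{-i})-Q_i^V(a)]\le\eta$ for all $i$ and $b$.

For a product distribution $x=x_1\times\dots\times x_m$, put $P(x)=\mathbb E_{a\sim x}P(a)$. The *influence* of action $b$ of player $i$ at $x$ is
$$\varphi_i(b)=\mathrm{TV}\big(P(b,x_{-i}),P(x)\big).$$

**Lemma 3.2.** For every product distribution, $\sum_i\mathbb E_{b\sim x_i}\varphi_i(b)^2\le\frac12\log S$.

### 3.3 Generative model framework

A call at $(s,a)$ returns the rewards $(r_i(s,a))_i$ and an independent draw from $P(s,a)$. Calls may be adaptive. We write $N(m,S,A,\gamma,\epsilon)$ for the smallest number of calls with which a randomized algorithm returns a stationary $\epsilon$-CCE with probability at least $2/3$ in every game.

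## 4 Sample Complexity with Many Players

**Theorem 4.1.** Let $\epsilon,\delta\in(0,1)$. There is an algorithm that returns a stationary $\epsilon$-CCE with probability at least $1-\delta$, using at most
$$\mathrm{poly}\Big(m,S,A,\frac H\epsilon,\log\frac1\delta\Big)\cdot\min\Big\{A^m,\ \ S^{\,CA\log A\,(H/\epsilon)^2},\ \ S^{\,C\log^2A\,(H/\epsilon)^5}\Big\}$$
calls. The polynomial has absolute constant degree.

### 4.1 Discussion

The last two terms in the minimum do not involve $m$. With bounded action sets and fixed $\epsilon$ and $\gamma$, stationary CCE are therefore learnable from $\mathrm{poly}(m,S)$ samples. In the same regime, Nash equilibria need $2^{\Omega(m)}$. The theorem makes no structural assumption on the game. It does not bound the running time, and the final planning step faces the PPAD-hardness mentioned above.

### 4.2 Sketch of proof

The equilibrium values are not known in advance, and iterating on them need not converge. We instead collect, at each state, one set of joint actions that supports an approximate CCE for *every* choice of continuation values.

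**Definition 4.2.** An *$(\eta,M)$-sampler* at a state is a randomized procedure that outputs a joint action, and whose output law $\nu$ has the following property. For every $V\in[0,1]^{m\times S}$, some $\eta$-CCE $\sigma$ of $Q^V$ satisfies $\sigma\le M\nu$ pointwise.

**Lemma 4.3.** Let $\eta\le1/2$, and suppose every state has an $(\eta,M)$-sampler. Then a stationary $8\eta H$-CCE can be found with probability $1-\delta$, using $M\cdot\mathrm{poly}(m,S,A,1/\eta,\log(M/\delta))$ sampler runs and additional calls.

The proof estimates the model on the sampled actions and their unilateral deviations, and then applies Kakutani's theorem. It remains to construct samplers.

**Lemma 4.4.** Let $\eta\le1/2$. Every state has

1. a $\big(3\eta,\ S^{CA\log A/\eta^2}\big)$-sampler, and
2. an $\big(11\eta,\ S^{C\log^2A/\eta^5}\big)$-sampler.

Each makes $\mathrm{poly}(m,S,A,1/\eta)$ calls per run.

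In the first sampler, every player runs a bandit algorithm on its immediate reward plus a random sign. If the signs were biased by the players' continuation advantages, the average play would be a CCE of $Q^V$. By Lemma 3.2, these biases have total squared size at most $\frac12\log S$ per round on average, whatever the number of players. Unbiased signs therefore imitate them at a cost of a factor $\sqrt S$ per round.

The second sampler detects the few influential players and guesses their actions. Appendix B contains the full proofs.

## 5 Optimality of the Exponents

**Theorem 5.1.** There are absolute constants $c,C,\epsilon_0>0$ such that the following holds. Let $\gamma\in[1/2,1)$, $\epsilon\le\epsilon_0$, $m\ge6$, $A\ge2$ and $S\ge(\log(A)/\epsilon)^C$. Then
$$N(m,S,A,\gamma,\epsilon)\ \ge\ c\,A^{\,c\min\{m,\ \log(S)/\epsilon^2\}}.\tag{i}$$
If moreover $A\ge16$ and $m\ge\log A\log S$, then
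$$N(m,S,A,\gamma,\epsilon)\ \ge\ c\,S^{\,c\log^2A/\log\log A}.\tag{ii}$$
Both bounds hold even if the transition kernel is known.

### 5.1 Discussion

For bounded $A$ and fixed $\gamma\ge1/2$, the two theorems identify where the curse of multiagency stops. The cost grows exponentially with $m$ up to about $\log(S)/\epsilon^2$ players, and each larger game costs at most $\mathrm{poly}(m)\,S^{O(1/\epsilon^2)}$.

Two special cases illustrate the lower bound. With two actions, $S=\mathrm{poly}(m)$ and $\epsilon$ of order $m^{-1/2}$, it is $2^{\Omega(m)}$. With $m=S=A$ and constant $\epsilon$, it is superpolynomial in $m$. Non-stationary CCE have polynomial sample complexity in both cases, so the difficulty is due to stationarity. The bounds are unconditional.

### 5.2 Sketch of proof

We hide a Lipschitz map $F:[0,1]^d\to[0,1]^d$ in the rewards, so that every stationary CCE reveals an approximate fixed point of $F$. Finding such a point takes $2^{\Omega(d)}$ evaluations.

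A candidate point is stored in the policies at polynomially many states, one bit per state. To evaluate $F$, these bits must appear together in one joint action. The continuation values must therefore force many players at once to play prescribed actions, however they are correlated.

We do this with a channel in which about $1/\epsilon^2$ players share one bit of the next state. Orthogonal sign patterns give each player an influence of order $\epsilon$ on that bit, for every choice of the others' actions. With about $\log S$ such bits, we control about $\log(S)/\epsilon^2$ players. Each displays $\log_2A$ bits, which gives (i).

For (ii), each controlled player checks a team of about $\log A$ further players who have no influence on the state. Appendix C contains the full proof.

## 6 Conclusion

Stationary CCE have an intermediate sample complexity, between that of non-stationary CCE and that of Nash equilibria. For a fixed discount factor, we have determined the exponent up to a constant for bounded action sets, and up to a factor $\log\log A$ at fixed accuracy.

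Two questions remain open. Our upper exponents grow with $H$, whereas the lower ones do not. The bounds also do not match when $A$ and $1/\epsilon$ grow together.

---

# Supplementary Material

## A Overview and useful facts

This appendix states the results that we cite and proves two short lemmas. Appendix B proves Theorem 4.1, and Appendix C proves Theorem 5.1.

**Hedge** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Suppose Hedge is tuned for $T$ rounds and receives payoff vectors in $[0,1]^A$. On every sequence of at most $T$ vectors, its mixed strategies have regret at most $\sqrt{T\log A/2}$.

**Exp3** (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Let the losses $L_t\in[0,1]^A$ be chosen adaptively, with $L_t$ independent of the learner's action $a_t$ given the past. Exp3 observes only $L_t(a_t)$ and guarantees $\mathbb E\sum_{t\le T}(L_t(a_t)-L_t(b))\le\sqrt{2TA\log A}$ for every $b$.

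**Fixed points** (Babichenko, 2016, extending Hirsch et al., 1989). There are constants $\Lambda,\epsilon_B,c_B>0$ such that the following holds for all sufficiently large $d$. Suppose a randomized algorithm can evaluate a map $F:[0,1]^d\to[0,1]^d$ that is $\Lambda$-Lipschitz in the sup norm. If, for every such $F$, it finds $x$ with $\|F(x)-x\|_\infty\le\epsilon_B$ with probability at least $2/3$, then it makes at least $2^{c_Bd}$ evaluations in the worst case.

We also use that $O((S+\log(1/\delta))/\eta^2)$ draws estimate a law on $S$ points within $\eta$ in TV, with probability $1-\delta$. This follows from Hoeffding's inequality and a union bound over subsets.

**Proof of Lemma 3.2.** Let $a\sim x$ and $y\sim P(a)$. Pinsker's inequality gives $2\,\mathbb E\varphi_i(a_i)^2\le I(a_i;y)$. The actions are independent, so $I(a_i;y)\le I(a_i;y\mid a_1,\dots,a_{i-1})$. By the chain rule, the sum over $i$ is at most $I(a;y)\le\log S$. ∎

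**Lemma A.1 (Change of measure).** Let $\mathbb P$ be the law of a run of a procedure with output law $\nu$. Let $\mathbb Q$ have density $Z$ with respect to $\mathbb P$, and suppose the output law under $\mathbb Q$ is an $\eta'$-CCE of $Q^V$. If $Z\le M$ on an event $E$ with $\mathbb Q(E)\ge1-\eta\ge1/2$, then some $(\eta'+2\eta)$-CCE $\sigma$ of $Q^V$ satisfies $\sigma\le2M\nu$.

*Proof.* Let $\sigma$ be the output law under $\mathbb Q(\cdot\mid E)$. This conditional law has density at most $2M$ with respect to $\mathbb P$, and it is within $\eta$ of $\mathbb Q$ in TV. Deviation gains lie in $[-1,1]$, so their expectations change by at most $2\eta$. ∎

## B The upper bound

### B.1 The sampler with random signs

We prove Lemma 4.4(1). Let $T=\lceil18A\log A/\eta^2\rceil$. Each player runs its own copy of Exp3. In round $t$:

1. Each player $i$ independently draws $a_{i,t}$ from its current distribution $x_{i,t}$, and draws a uniform sign $\xi_{i,t}$.
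2. One call at $a_t$ reveals the rewards. Player $i$ is given the loss $\frac13\big(2-(1-\gamma)r_i(a_t)-\xi_{i,t}\big)\in[0,1]$.

The output is $a_\tau$, with $\tau$ uniform in $[T]$.

Fix $V$, and define
$$g_{i,t}(b)=\gamma\big(P(b,x_{-i,t})-P(x_t)\big)\cdot V_i.$$
This is determined by the first $t-1$ rounds. Also $|g_{i,t}(b)|\le\varphi_{i,t}(b)$, where $\varphi_{i,t}$ is the influence at $x_t$. Let $\mathbb Q$ be the law of the same procedure when the sign $\xi_{i,t}$ has conditional mean $g_{i,t}(a_{i,t})$.

*The output is a CCE under $\mathbb Q$.* We can realize $\mathbb Q$ by drawing independent signs $\xi_{i,t}(b)$ of mean $g_{i,t}(b)$ for all $i,b$ at the start of round $t$. Player $i$ then faces the loss vector
$$L_{i,t}(b)=\tfrac13\big(2-(1-\gamma)r_i(b,a_{-i,t})-\xi_{i,t}(b)\big),$$
which is independent of $a_{i,t}$ given the past. Its conditional mean is $-\frac13Q_i^V(b,x_{-i,t})$ plus a term that does not depend on $b$. The Exp3 guarantee gives
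$$\mathbb E_{\mathbb Q}\big[Q_i^V(b,a_{-i,\tau})-Q_i^V(a_\tau)\big]\le3\sqrt{2A\log A/T}\le\eta.$$

*The density is small.* On the recorded actions and signs, the density of $\mathbb Q$ is
$$Z=\prod_{t,i}\big(1+\xi_{i,t}\,g_{i,t}(a_{i,t})\big).$$
Given the past, the pairs $(a_{i,t},\xi_{i,t})$ are independent across players. By Lemma 3.2,
$$\mathbb E_{\mathbb Q}\Big[\prod_i\big(1+\xi_{i,t}g_{i,t}(a_{i,t})\big)\ \Big|\ \text{past}\Big]=\prod_i\big(1+\mathbb E_{b\sim x_{i,t}}g_{i,t}(b)^2\big)\le\sqrt S.$$
Hence $\mathbb E_{\mathbb Q}Z\le S^{T/2}$. By Markov's inequality, $Z\le S^{T/2}/\eta$ with $\mathbb Q$-probability at least $1-\eta$. Lemma A.1 shows that the procedure is a $(3\eta,2S^{T/2}/\eta)$-sampler, which proves the claim. ∎

### B.2 The sampler for large action sets

We prove Lemma 4.4(2). Let $T=\lceil\log A/\eta^2\rceil$. Then Hedge has regret at most $\eta T$, and $\eta T\ge1$.

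All players start *unmarked*. Each has two Hedge learners: $z_i$ seeks reward, and $q_i$ seeks influence. In round $t$:

1. Each marked player draws a uniform action $a_{i,t}$, and $x_{i,t}$ denotes the point mass at that action. Each unmarked player sets $x_{i,t}=(1-\eta)z_{i,t}+\eta q_{i,t}$.
2. Using fresh calls, compute estimates $\hat\varphi_{i,t}(b)\in[0,1]$ of all the influences at $x_t$.
3. Each unmarked player draws $a_{i,t}\sim x_{i,t}$. Its learner $z_i$ receives the payoff vector $r_i(\cdot,a_{-i,t})$, and $q_i$ receives $\hat\varphi_{i,t}$.
4. An unmarked player becomes marked if $\sum_{t'\le t}\langle q_{i,t'},\hat\varphi_{i,t'}\rangle\ge2\eta T$.

The output is again $a_\tau$, with $\tau$ uniform in $[T]$.

Step 2 estimates $mA+1$ laws on $S$ points. With polynomially many calls, all its estimates are within $\eta$ with conditional probability at least $1-\eta/T$. Let $E$ be the event that this happens in every round.

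*Few players are marked on $E$.* Suppose player $i$ becomes marked. Summing over its unmarked rounds, we have $\sum_t\langle q_{i,t},\varphi_{i,t}\rangle\ge\eta T$. By the Jensen and Cauchy–Schwarz inequalities,
$$\sum_t\langle x_{i,t},\varphi_{i,t}^2\rangle\ge\eta\sum_t\langle q_{i,t},\varphi_{i,t}\rangle^2\ge\eta^3T.$$
By Lemma 3.2, at most $k=\log S/(2\eta^3)$ players are marked.

Now fix $V$. Define $\mathbb Q$ by changing only the draws of the marked players. Once marked, a player starts a new Hedge learner with payoffs $Q_i^V(\cdot,a_{-i,t})$ and draws its actions from it. Then $\mathbb Q(E)\ge1-\eta$. Each changed draw contributes a factor of at most $A$ to the density, so $Z\le A^{kT}$ on $E$.

*The output is a CCE under $\mathbb Q$.* Given the previous rounds, the actions in round $t$ are independent. Fix $i$ and $b$, and split the expected total gain from deviating to $b$ into three parts.

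- The marked rounds contribute at most $\eta T$, by the Hedge guarantee.
- The reward terms in the unmarked rounds contribute at most $2\eta T$. This accounts for the regret of $z_i$ and the mixing with $q_i$.
- In an unmarked round, condition also on the current actions of the marked players. The continuation term then has mean at most $\varphi_{i,t}(b)$. On $E$, summing over the unmarked rounds,
$$\sum_t\varphi_{i,t}(b)\le\sum_t\hat\varphi_{i,t}(b)+\eta T\le\sum_t\langle q_{i,t},\hat\varphi_{i,t}\rangle+2\eta T\le4\eta T+1\le5\eta T.$$
  Off $E$ the sum is at most $T$, so this part contributes at most $6\eta T$.

The output law under $\mathbb Q$ is thus a $9\eta$-CCE. By Lemma A.1, the procedure is an $(11\eta,2A^{kT})$-sampler. Finally, $A^{kT}=S^{T\log A/(2\eta^3)}$. ∎

### B.3 From samplers to stationary equilibria

We prove Lemma 4.3. Let $G$ be an $\eta$-net of $[0,1]^{m\times S}$ in the sup norm, with $|G|\le(2/\eta)^{mS}$. Put $L=\log(4mAS|G|/\delta)$ and $n_0=\lceil2L/\eta^2\rceil$. The algorithm is as follows.

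1. At each state $s$, run the sampler $\lceil2Mn_0\rceil$ times. Let $\mathcal A_s$ be the set of outputs.
2. For each $a\in\mathcal A_s$ and each unilateral deviation from $a$, record the rewards and compute an estimate $\hat P$ of the transition law. Use enough calls that all estimates are within $\eta$ in TV with probability $1-\delta/2$.
3. Return a policy $\pi$ such that each $\pi(s)$ is supported on $\mathcal A_s$ and is a $6\eta$-CCE of $\hat Q^{V}(s,\cdot)$ for $V=\hat V^\pi$.

Hats denote quantities computed from $\hat P$. Step 3 involves only the entries estimated in Step 2, and the number of calls is as claimed.

*The supports suffice for every $V$.* Fix $s$ and $V\in G$, and take $\sigma\le M\nu$ from Definition 4.2. For the analysis only, accept each output $a$ with probability $\sigma(a)/(M\nu(a))$. Each run is accepted with probability $1/M$, and the accepted outputs are independent with law $\sigma$.

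By Chernoff's bound, fewer than $n_0$ runs are accepted with probability at most $e^{-n_0/4}\le e^{-L}$. By Hoeffding's inequality, the empirical distribution of $n_0$ accepted outputs fails to be a $2\eta$-CCE with probability at most $mAe^{-L}$.

Take a union bound over $s$ and $G$. With probability $1-\delta/2$, every $\mathcal A_s$ supports a $2\eta$-CCE of $Q^V$ for all $V\in G$, and hence a $4\eta$-CCE for all $V\in[0,1]^{m\times S}$. If Step 2 also succeeds, these are $6\eta$-CCE of $\hat Q^V$.

*Step 3 has a solution.* On $\prod_s\Delta(\mathcal A_s)$, the map $\pi\mapsto\hat V^\pi$ is continuous and takes values in $[0,1]^{m\times S}$. Associate to $\pi$ the set of policies in $\prod_s\Delta(\mathcal A_s)$ that play a $6\eta$-CCE of $\hat Q^{\hat V^\pi}$ at every state. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point.

*Every solution is accurate.* Let $V=\hat V^\pi$. Replacing $\hat P$ by $P$ gives, for all $i,s,b$,
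$$\mathbb E_{\pi(s)}Q_i^V(s,b,a_{-i})\le V_i(s)+7\eta,\qquad\mathbb E_{\pi(s)}Q_i^V(s,a)\ge V_i(s)-\eta.$$
Iterating the two Bellman operators yields $V_i^{\dagger,\pi}\le V_i+7\eta H$ and $V_i^\pi\ge V_i-\eta H$. ∎

**Proof of Theorem 4.1.** Drawing a uniform joint action is a $(0,A^m)$-sampler, since every finite game has a CCE. Apply Lemma 4.4 with $\eta=\epsilon/(88H)$, and choose whichever of the three samplers has the smallest $M$. Then apply Lemma 4.3 with accuracy $\epsilon/(8H)$. The factor $\log M\le m\log A$ is polynomial. ∎

## C The lower bounds

### C.1 Conventions

Take $\Lambda$ and $\epsilon_B\le1$ from Appendix A, and set
$$K=\Big\lceil\frac{4\Lambda+4}{\epsilon_B}\Big\rceil,\qquad\alpha=\frac1{100K},\qquad\lambda=\frac\alpha{32},\qquad\epsilon_0=\frac{\lambda\alpha^2}4.$$
Let $n$ be a power of two such that $\kappa=1/(4\sqrt n)$ satisfies
$$\epsilon\le\alpha\lambda\kappa/16.\tag{1}$$
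Since $\epsilon\le\epsilon_0$, the choice $n=1$ is always allowed. Let $k,\ell\ge1$ be integers with $k\le n\ell$. We choose $n,k,\ell$ in Section C.6.

**The discount factor.** It suffices to build a game with discount $\lambda$. Given such a game, let each transition take place with probability $\frac{\lambda(1-\gamma)}{\gamma(1-\lambda)}\le1$, and otherwise keep the current state. With discount $\gamma$, the Bellman equation of the new game rearranges to $V=(1-\lambda)r+\lambda PV$. So all stationary policies and best responses keep their values.

We use the unnormalized values $U_i=V_i^\pi/(1-\lambda)\in[0,2]$, and write $Q_i=r_i+\lambda PU_i$. Throughout, $\pi$ is a stationary $\epsilon$-CCE of the game under construction. No deviation gains more than $2\epsilon$ in these units. If $\rho_i(s)$ is the expected reward of player $i$ under $\pi(s)$, then
$$\rho_i(s)\le U_i(s)\le\rho_i(s)+2\lambda.\tag{2}$$

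**Players and states.** There are three *gate players*, two *relay teams* of $k$ players each, and a *top team*. There is an absorbing sink, and all unspecified rewards are zero.

A *node* specifies a set of acting players, their rewards, and a transition rule. An *instance* of a node is a state with these data, which may also pay rewards to non-acting players. Rewards and transitions at an instance depend only on the acting players' actions. Surplus actions duplicate existing ones. We identify bits with signs when convenient.

Call a player *weak* if, at every state, changing its action leaves its reward unchanged and moves the next-state law by at most $\kappa$ in TV. A gate player will act only at nodes where it acts alone.

A player who deviates from a CCE also gives up future correlation with the others. The next lemma bounds this effect.

**Lemma C.1 (One-step deviations).** For all $s$ and $b$, the gain $\mathbb E_{a\sim\pi(s)}[Q_i(s,b,a_{-i})-Q_i(s,a)]$ is at most $2\epsilon$ for a gate player. For a weak player it is at most $\alpha\lambda\kappa/4$.

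*Proof.* Let $\tilde U_i$ be the value when player $i$ always draws from its marginal of $\pi(s)$, independently of the others. For a gate player, $\tilde U_i=U_i$. For a weak player, redrawing its action changes the expectation of $Q_i$ by at most $2\lambda\kappa$ at each state. Hence $\|U_i-\tilde U_i\|_\infty\le2\lambda\kappa/(1-\lambda)\le4\lambda\kappa$.

Consider playing $b$ once and then drawing independently forever. This is an admissible deviation, so the stated gain is at most $2\epsilon+\lambda\|U_i-\tilde U_i\|_\infty$. Finally, $2\epsilon+4\lambda^2\kappa\le\alpha\lambda\kappa/4$ by (1). ∎

### C.2 Gates

A *gate* is a node controlled by one gate player. It is specified by a list of states and a threshold $\theta\in[0,1]$. The action *go* moves to a uniform state of the list. The action *stop* pays the controller $\lambda\theta$ and moves to the sink. The *output* is 1 for go and 0 for stop, or the reverse for a negated gate.

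A gate *holds* a bit if, in each of its instances, it outputs that bit with probability at least $1-\alpha$.

**Lemma C.2.** Let $\bar\rho$ be the average of the controller's expected rewards at the listed states. A non-negated gate holds 1 if $\bar\rho\ge\theta+\alpha$, and holds 0 if $\bar\rho\le\theta-\alpha$.

*Proof.* By (2), go is worth between $\lambda\bar\rho$ and $\lambda(\bar\rho+2\lambda)$, while stop is worth $\lambda\theta$. In either case the better action wins by at least $\lambda\alpha/2$. By Lemma C.1, the worse action has probability at most $4\epsilon/(\lambda\alpha)\le\alpha$. ∎

Every gate has a *main instance*, which pays its output to the other two gate players. One gate *reads* another by listing its main instance. Each gate will read at most two earlier gates, so we can give it a controller different from theirs. Lemma C.2 then yields the following operations.

- **Boolean circuits.** NOT is a negated gate with one input and $\theta=1/2$. AND has two inputs and $\theta=3/4$. If the inputs hold bits, the gate holds the correct result.
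- **Splitting.** Let two gates read the same input, with thresholds $1/3$ and $2/3$. At least one of them holds a bit, whatever the input does. If the input holds a bit, both hold that bit.

Repeated splitting gives a tree with any desired number of leaves. The gates in it that hold no bit lie on one path from the root. Thus at most one leaf holds no bit. If the root holds a bit, every leaf holds that bit.

### C.3 Gathering many bits at one state

Divide the indices $[k]$ into $\ell$ groups of size at most $n$, and let $g(i)$ be the group of $i$. Assign to $i$ a row $\chi_i\in\{\pm1\}^n$ of a Hadamard matrix, with distinct rows within a group.

The *channel* takes signs $e_i$ from any subset of $[k]$ and returns a *label* $(h,o)\in[n]\times\{\pm1\}^\ell$. The index $h$ is uniform. Given $h$, the signs $o_g$ are independent, with
$$\mathbb E[o_g\mid h]=\mathrm{clip}_{[-1,1]}\Big(\kappa\sum_{i:\,g(i)=g}\chi_i(h)e_i\Big).$$

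**Lemma C.3.** Fix $i$, a sign $b$, and all inputs other than $e_i$. Changing $e_i$ from $-b$ to $b$ moves the law of the label by at most $\kappa$ in TV. It increases the probability of $\{o_{g(i)}\chi_i(h)=b\}$ by at least $3\kappa/4$.

*Proof.* Given $h$, only the law of $o_{g(i)}$ changes, and the probability of the event increases by an amount in $[0,\kappa]$. Let $w(h)$ be the contribution of the other group members inside the clip. By orthogonality, $\mathbb E_hw(h)^2\le\kappa^2n=1/16$, so $|w(h)|\le1/2$ with probability at least $3/4$. For such $h$ there is no clipping, and the increase is exactly $\kappa$. ∎

Given gates $G_1,\dots,G_k$, we define nodes $R_1,\dots,R_k$, where $R_j$ displays $j$ bits. Let $R_1=G_1$, which displays its output. For $j\ge2$, the first $j$ players of relay team $j\bmod2$ act at $R_j$. Each chooses a sign, and these signs are the displayed bits.

The transition from $R_j$ has three steps:

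1. Choose a source uniformly between $R_{j-1}$, which displays bits $1,\dots,j-1$, and $G_j$, which displays bit $j$.
2. Pass the acting players' signs through the channel to obtain $(h,o)$.
3. Move to a dedicated instance of the source, indexed by $(h,o)$.

At that instance, player $i$ of $R_j$ receives 1 if the source displays bit $i$ and that bit equals $o_{g(i)}\chi_i(h)$. A relay player is never paid where it acts, so it is weak by Lemma C.3. We call $R_k$ the *register* of $G_1,\dots,G_k$. Its construction adds at most $2kn2^\ell$ states.

**Lemma C.4.** Suppose each $G_i$ holds $b_i$. Then in every instance of $R_j$, each displayed bit $i$ equals $b_i$ with probability at least $1-\alpha$.

*Proof.* We use induction on $j$, the case $j=1$ being the assumption. Consider player $i$ of $R_j$. At the instances of the source that displays bit $i$, the induction hypothesis (or the assumption on $G_j$) and (2) give
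$$U_i=\mathbf 1\{o_{g(i)}\chi_i(h)=b_i\}+\text{an error in }[-\alpha,\ \alpha+2\lambda].$$
At the instances of the other source, $U_i\in[0,2\lambda]$. By Lemma C.3, for every choice of the others' actions, playing $b_i$ instead of $-b_i$ increases $Q_i$ by at least
$$\lambda\Big(\frac12\cdot\frac{3\kappa}4-\kappa(2\alpha+2\lambda)\Big)\ge\frac{\lambda\kappa}4.\tag{3}$$
By Lemma C.1, the player chooses $-b_i$ with probability at most $\alpha$. ∎

### C.4 Top nodes

A *top node* has $D$ input gates and displays a word $Y\in\{0,1\}^D$. Only the top team acts there. We use one of two designs.

**Design I.** Let $\beta=\lfloor\log_2A\rfloor$ and $D=k\beta$. Index the input gates by $(i,t)\in[k]\times[\beta]$, and build one register for each $t$. The top team has $k$ players, and player $i$ chooses the $\beta$ bits $(Y_{i,t})_t$.

The transition draws $t$ uniformly and passes $(Y_{i,t})_i$ through the channel. It moves to an instance of register $t$ indexed by the label $(h,o)$. There, top player $i$ receives 1 if displayed bit $i$ equals $o_{g(i)}\chi_i(h)$. The top players are weak.

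**Design II.** Let $\beta=\lfloor\frac12\log_2A\rfloor$ and $D=k\beta^2$. Arrange the input gates in $k$ matrices of size $\beta\times\beta$. Matrix $i$ has one *leader* and $\beta$ *followers*. The leader chooses a row index $j_i\in[\beta]$ and a word $z_i\in\{0,1\}^\beta$, which is possible since $\beta2^\beta\le A$. Follower $t$ chooses column $t$ of the displayed matrix $Y^i$.

At the top node, follower $t$ receives $\mathbf 1\{Y^i_{j_i,t}=z_i(t)\}$. The leader receives $\lambda$ times the fraction of indices $t$ with $Y^i_{j_i,t}\ne z_i(t)$.

The transition draws $t$ uniformly. It moves to an instance, indexed by $(z_i(t))_i$, of the register of the $k$ gates in positions $(i,j_i,t)$. There, leader $i$ receives 1 if displayed bit $i$ equals $z_i(t)$. This design uses $\beta^{k+1}$ registers.

**Lemma C.5.** Suppose the input gates hold a word $X$. In either design, at every instance of the top node, the expected Hamming distance between $Y$ and $X$ is at most $3\alpha D$.

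*Proof.* In Design I, apply the computation (3) conditionally on $t$. Switching to the correct word increases $Q_i$ by at least $\lambda\kappa/4$ times the fraction of wrong bits of player $i$. By Lemma C.1, this fraction has mean at most $\alpha$.

In Design II, fix one matrix and omit $i$. Define three expected fractions of disagreements:

- $f_1$, between $z$ and row $j$ of $X$;
- $f_2$, between $z$ and row $j$ of $Y$;
- $f_3$, between the matrices $Y$ and $X$.

Rewards from time 2 onward contribute between $0$ and $2\lambda^2$ to any value. Followers are paid nothing at time 1. Let each follower deviate to its column of $X$, and average the resulting inequalities. This gives
$$f_2\le f_1+2\lambda^2+2\epsilon.$$

By Lemma C.4, the leader's value is at most $\lambda f_2+\lambda(1-f_1+\alpha)+2\lambda^2$. By choosing a uniform row index and the corresponding row of $X$, it obtains at least $\lambda f_3+\lambda(1-\alpha)$. Hence
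$$f_3\le f_2-f_1+2\alpha+2\lambda+2\epsilon/\lambda\le3\alpha.\qquad∎$$

### C.5 Encoding a fixed-point problem

Let $d=\lfloor D/(8K)\rfloor$, assume $d\ge1$, and let $F:[0,1]^d\to[0,1]^d$ be $\Lambda$-Lipschitz.

Fix an $\mathbb F_2$-linear code $\mathrm{Enc}:\{0,1\}^{dK}\to\{0,1\}^D$ with minimum distance greater than $D/4$. One exists, because a random linear map fails with probability at most $2^{dK}e^{-D/8}<1$. Let $\mathrm{Dec}$ be nearest-codeword decoding. View $w\in\{0,1\}^{dK}$ as $d$ blocks of $K$ bits, and let $x(w)_u$ be the fraction of ones in block $u$.

Put $J=dK^2$. The game is assembled as follows.

1. There are $J$ top nodes. Top node $j$ has one instance $s_{j,u}$ for each $u\in[d]$, which pays $F_u(x(\mathrm{Dec}(Y)))$ to the gate players.
2. For each $u\in[d]$ and $\theta\in\{1/K,2/K,\dots,1\}$, a gate $G_{u,\theta}$ has the list $(s_{j,u})_{j\le J}$ and the threshold $\theta$.
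3. Each $G_{u,\theta}$ is split into $J$ leaves.
4. For each $j$, a Boolean circuit applies $\mathrm{Enc}$ to the $dK$ leaves with index $j$. Its outputs are the input gates of top node $j$.

The transitions do not depend on $F$. Each call to the generative model can be answered with at most one evaluation of $F$.

**Lemma C.6.** Let $\hat w_{u,\theta}$ be a most likely output of $G_{u,\theta}$ in its main instance, and let $\hat x=x(\hat w)$. Then $\|F(\hat x)-\hat x\|_\infty\le\epsilon_B$.

*Proof.* Let $\bar x_u$ be the average over $j$ of the expected payment to the gate players at $s_{j,u}$. By Lemma C.2, $G_{u,\theta}$ holds $\mathbf 1\{\bar x_u>\theta\}$ unless $|\bar x_u-\theta|<\alpha$. For each $u$ there is at most one exceptional threshold. Therefore, any word $w$ that agrees with the non-exceptional bits satisfies
$$\|x(w)-\bar x\|_\infty\le2/K.\tag{4}$$
In particular, (4) holds for $\hat w$.

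Call $j$ *good* if all its $dK$ leaves hold bits. Each splitting tree has at most one leaf that holds no bit, so at most $dK=J/K$ indices are not good.

For a good $j$, the leaves hold a word $w^j$ that satisfies (4), and the circuit outputs hold $\mathrm{Enc}(w^j)$. Decoding succeeds when at most $D/8$ bits are wrong. By Lemma C.5 and Markov's inequality, $\mathrm{Dec}(Y)=w^j$ with probability at least $1-24\alpha$ at each $s_{j,u}$. Averaging over $j$ gives
$$\|\bar x-F(\bar x)\|_\infty\le\frac1K+24\alpha+\frac{2\Lambda}K.$$
By (4), replacing $\bar x$ with $\hat x$ adds at most $2(\Lambda+1)/K$. The total is at most $(4\Lambda+4)/K\le\epsilon_B$. ∎

The point $\hat x$ is computed from $\pi$ alone. So, whenever the game fits within $m$ players and $S$ states, the fixed-point lower bound gives $N\ge2^{c_Bd}$ for large $d$.

We also have $N\ge1$, since no policy is an $\epsilon$-CCE of two games that reward only player 1, for opposite actions. This covers bounded $d$. After adjusting constants, we obtain
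$$N\ge c\,2^{cD}.\tag{5}$$

### C.6 Proof of Theorem 5.1

It remains to choose the parameters. Unused players and states can be added freely. There are $O(D)$ top nodes, and each encoder has $O(D^2)$ gates. The main instances of the gates and the instances of the top nodes therefore take $O(D^3)$ states.

**Bound (i).** Use Design I. Let $n$ be the largest power of two satisfying (1), so that $n=\Theta(1/\epsilon^2)$. Set
$$\ell=\lfloor\tfrac12\log_2S\rfloor,\qquad k=\min\{\lfloor(m-3)/3\rfloor,\ n\ell\}.$$
The game has $3k+3\le m$ players, and
$$D=\Theta\big(\log A\cdot\min\{m,\ \log(S)/\epsilon^2\}\big).$$
It has $O(D^3+D^2n2^\ell)$ states. This is at most $\sqrt S\cdot\mathrm{poly}(\log S,\log A,1/\epsilon)$, and hence at most $S$ when the constant $C$ in the hypothesis is large enough. Now (5) gives (i).

**Bound (ii).** Use Design II, with $n=1$ and
$$\ell=k=\Big\lfloor\frac{\log S}{2\log(2\beta)}\Big\rfloor.$$
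For $C$ large enough, the hypotheses give $k\ge1$ and $3+k(\beta+3)\le\log A\log S\le m$, so there are enough players. The game has $O(D^3+D^2(2\beta)^k)$ states. Since $(2\beta)^k\le\sqrt S$, this is again at most $S$. Finally,
$$D=k\beta^2=\Theta\Big(\frac{\log S\,\log^2A}{\log\log A}\Big),$$
and (5) gives (ii). ∎
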